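# The Exact Margin and Capacity of Tropical SVMs

Claude

*Autonomous unpublished manuscript*

## Abstract

Allamigeon, Boïté, Gaubert and Molfessis expressed the optimal margin of a tropical support vector machine as the value of a mean-payoff game. We solve this game asymptotically on noisy data, when the sample size is proportional to the dimension $d$. We allow arbitrary bounded means, any number of classes, and independent noise with a Gumbel-type tail, such as rescaled Gaussian noise. Our main result is that separability has a sharp threshold at $\lambda=1$, below which the margin is $-\log\lambda+o(1)$. Here $\lambda$ is the Perron eigenvalue of an explicit deterministic operator. For two classes of pure noise, of sizes $n_1$ and $n_2$, the threshold is $n_1n_2=d^2$. We also determine the overlap of two inseparable classes, and the test error of the minimum-norm separator. Finally, we prove a multi-class analogue of Cover's theorem: any $n$ generic points have exactly $K\sum_{k<d}\binom{n-1}{k}(K-1)^k$ tropically separable labelings with $K$ labels.

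## 1 Introduction

The statistical theory of linear classifiers rests on a few exact results. Cover [9] counted the separable labelings of a generic sample, and Gardner [11] computed the margin of a random one. Later work located the separability threshold in the presence of a signal [6] and found the test error of the maximum-margin separator [18]. We establish counterparts of these results for tropical classifiers.

**Motivation: Beyond Computing the Margin.** Allamigeon, Boïté, Gaubert and Molfessis [3] attach to a labeled sample a Shapley operator $T$, whose spectral radius decides separability and gives the optimal margin. This makes training a mean-payoff game, and such games are now known to be solvable in strongly polynomial time (see [8]). It remains to understand what training produces: when a separator exists, how wide its margin is, and how well it predicts. Generalization, and the role of the degree in tropical polynomial classifiers, are raised as open questions in [3].

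**Previous Work on Tropical SVMs.** The model is due to Gärtner and Jaggi [12], and was developed by Tang, Wang and Yoshida [19]. Jaggi, Katz and Wagner [14] showed that the binary VC dimension is $d$. Yoshida, Takamori, Matsumoto and Miura [21] deduced generalization bounds. They also used extreme value statistics to study Gaussian classes as the dimension grows at fixed sample size. To our knowledge, no sharp asymptotics were known when both grow together.

**From Random Assignment to Random Games.** Random mean-payoff problems have been studied with one player [16], on infinite directed graphs [4], and for their smoothed complexity [15]. Our tools come from the random assignment problem. We use Aldous's approximation by a random tree [2], which Wästlund [20] combined with a two-player game, and messages similar to those of max-product matching algorithms [5]. The tree recursion is solvable because of the Gumbel identity behind the logit model [17]. A tree approximation describes typical points, whereas a margin depends on the worst one. Our main technical step closes this gap.

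**Contributions.**

1. We determine the separability threshold and the optimal margin in high dimension, and reach that margin up to any fixed error in $O((\log\log d)^2)$ passes over the data.
2. We determine the overlap radius of two classes, and show that it differs from their distance to separability.
3. We compute the confusion matrix of the minimum-norm separator. In a mixture model, at a fixed distance from the optimal margin, it does not depend on the sample size.
4. We count the separable labelings of every generic sample, which gives the exact capacity of tropical polynomial classifiers.

Section 2 fixes notation and Section 3 states the main theorem. Section 4 treats the algorithm and the test error, and Section 5 the counting theorem. Sections 6 and 7 compare with classical SVMs and list open questions. Complete proofs are in the appendices.

## 2 Tropical Geometry Preliminaries

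**Classifiers and Margins.** The data form a matrix $X\in\mathbb R^{n\times d}$. We index points by $x,y$ and coordinates by $i,j$. Point $x$ has label $k(x)\in[K]$, and the class $X^k$ has $n_k\ge1$ points. We write $S_x$ for the set of points whose label differs from $k(x)$.

An apex $a\in\mathbb R^d$ defines $d$ sectors: $x$ lies in sector $i$ if $i$ maximizes $X_{xi}-a_i$. A classifier is an apex together with a labeling $\sigma:[d]\to[K]$ of its sectors. Its margin is

$$\min_x\Big(\max_{\sigma(i)=k(x)}(X_{xi}-a_i)-\max_{\sigma(j)\ne k(x)}(X_{xj}-a_j)\Big).$$

Let $\gamma^*$ be the supremum of the margins. The data are *separable* if $\gamma^*>0$. Distances are measured in the Hilbert seminorm $\|v\|_H=\max_iv_i-\min_iv_i$.

**The Classification Operator.** In [3], $T(a)_i$ is the second largest of the numbers

$$\max_{y\in X^k}\Big(X_{yi}+\min_j(a_j-X_{yj})\Big),\qquad k\in[K].$$

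Since $T(a)\le a$, parts (1) and (2) of [3, Theorem 1] say that its spectral radius is $\rho(T)=-\max(\gamma^*,0)$.

**The Overlap Radius.** A point $y$ has *depth* $X_{yi}-a_i-\max_{j\neq i}(X_{yj}-a_j)$ in sector $i$. For two classes, let $r^*$ be the supremum of the $r\ge0$ such that, for some apex, every sector contains a point of each class at depth at least $r$. Set $r^*=0$ if there is no such $r$. This is the positive part of the spectral radius of the diagonal-free version of $T$. It measures the inner radius of the intersection of the two tropical convex hulls [1, 3].

**The Data Model.** Let $X_{xi}=\mu_{xi}+\xi_{xi}$, with deterministic means and labels and i.i.d. noise $\xi_{xi}$. Everything, including $K$ and the noise law, may depend on $d\to\infty$. Put $L=(\log\log d)^2$. We assume, for a constant $C$:

- **(A1)** $|\mu_{xi}|\le C$, $\ n\le Cd$, and $|S_x|\ge d/C$ for all $x,i$.
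- **(A2)** For some $b=b_d$, we have $\ \sup_{|s|\le L}\big|d\,e^{s}\,\mathbb P(\xi\ge b+s)-1\big|=o(1/L)$.

Gumbel, exponential and logistic noise satisfy (A2) with $b=\log d$. So does $\xi=t_dG$, where $G$ is standard normal and $\mathbb P(G>t_d)=1/d$: take $b=t_d^2$ and use Mills' ratio. For Gaussian noise of unit variance, means and margins are therefore to be divided by $t_d\sim\sqrt{2\log d}$.

We abbreviate "with probability tending to one" to *whp*.

## 3 The Spectral Radius of Random Data

**Constructing the Limit Operator.** Put $w_{xi}=e^{\mu_{xi}}$. For $v\in\mathbb R^n_{>0}$, define

$$F(v)_x=\Bigg(\sum_{j=1}^d\frac{w_{xj}}{\sum_{y\in S_x}w_{yj}v_y}\Bigg)^{-1}.\tag{1}$$

For two classes, put $s_{kj}=\sum_{y\in X^k}w_{yj}v_y$ and define also

$$F_{\rm ov}(v)_x=\Bigg(\sum_{j=1}^dw_{xj}\Big(\frac1{s_{1j}}+\frac1{s_{2j}}-\frac1{s_{1j}+s_{2j}}\Big)\Bigg)^{-1}.\tag{2}$$

Both maps are monotone and positively homogeneous, and each has a unique eigenvalue with a positive eigenvector (Lemma 4). We denote these eigenvalues by $\lambda$ and $\lambda_{\rm ov}$.

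**Theorem 1** (Margin Law)**.** *Assume (A1) and (A2), and fix $\varepsilon>0$. The following hold whp.*

*(1) Margin: $\ |\rho(T)-\min(0,\log\lambda)|\le\varepsilon$.*

*(2) Distance to separability: $\ \gamma^*\le-\log\lambda+\varepsilon$. Hence any perturbation that makes the data separable moves some point by at least $\log\lambda-\varepsilon$.*

*(3) Overlap: for two classes, $\ |r^*-\max(0,\log\lambda_{\rm ov})|\le\varepsilon$.*

*Moreover, if $0<\gamma\le-\log\lambda-\varepsilon$, then Algorithm 1 returns whp a classifier of margin at least $\gamma$, in $O(nd(\log\log d)^2)$ operations.*

*Proof Sketch.* We write the margin constraints as inequalities between messages exchanged by points and sectors. Once capped, the messages depend only on a sparse graph of large entries of $X$, which is locally a tree. On the tree they are nearly exponential, and their means evolve by $F$.

Each message is a minimum over many nearly independent options. As a result, even the largest message exceeds the typical size by only a polylogarithmic factor. After $(\log\log d)^2$ rounds, geometric decay absorbs this factor at every vertex at once. Monotonicity then yields either a separator or a proof that none exists. Appendix A gives the complete proof.

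**Closed Forms.** For pure noise ($\mu=0$), $F$ is linear, and $\lambda$ is the positive root of

$$\sum_k\frac{n_k}{d\lambda+n_k}=1.$$

For $K$ equal classes this gives a tropical Gardner formula. The threshold for achieving margin $\gamma>0$ is

$$\frac nd=\frac{K}{K-1}\,e^{-\gamma}.\tag{3}$$

For two classes with mean vectors $\mu^1,\mu^2$ and $\Delta=\mu^1-\mu^2$, the eigenvector is constant on each class, and

$$-\log\lambda=\tfrac12\Big(\log\sum_je^{\Delta_j}+\log\sum_je^{-\Delta_j}\Big)-\tfrac12\log(n_1n_2).\tag{4}$$

The first term is a softened version of $\frac12\|\Delta\|_H$, and the second is the price of fitting the sample. For $\Delta=0$, the threshold is $n_1n_2=d^2$.

**Three Phases.** For two equal classes of pure noise with $n/d\to\alpha$, we have $\lambda\to\alpha/2$ and $\lambda_{\rm ov}\to\alpha/3$. The limits are as follows.

| Range | $\rho(T)$ | Overlap radius | Distance to separability |
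|---|---|---|---|
| $\alpha<2$ | $\log(\alpha/2)$ | $0$ | $0$ |
| $2<\alpha<3$ | $0$ | $0$ | at least $\log(\alpha/2)$ |
| $\alpha>3$ | $0$ | $\log(\alpha/3)$ | at least $\log(\alpha/2)$ |

Part (3) of [3, Theorem 1] interprets the overlap radius as the perturbation needed for separability. The table shows that this interpretation fails in general: two hulls can intersect robustly even when their intersection has vanishing inner radius.

**Limitations.** The noise must be independent across entries, and the means must be bounded on the scale of its extremes. We prove no rate of convergence. For $\lambda>1$, we bound $\gamma^*$ only from above.

## 4 Algorithm and Test Error

**Message Passing.** Define the costs $c_{xi}=e^{b-X_{xi}}$. Each pass of the following algorithm takes $O(nd)$ operations, since it suffices to store two smallest values per point and per sector.

**Algorithm 1** Tropical SVM by message passing

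> **Input:** costs $c$, labels, and $\theta=e^\gamma>1$.
>
> **Initialize:** $u_{xi}\leftarrow(\log d)^8$ for all $x,i$.
>
> **Repeat** $\lfloor L\rfloor$ times:
> 1. $z_{kj}\leftarrow\min\{1,\ \min_{y\notin X^k}c_{yj}/(\theta u_{yj})\}$ for all $k,j$.
> 2. $u_{xi}\leftarrow\min_{j\ne i}c_{xj}/z_{k(x)j}$ for all $x,i$.
>
> Replace $u$ by the entrywise minimum of its iterates, and apply step 1 once more.
>
> **Output:** $a_j=-\log\max_kz_{kj}$ and $\sigma(j)\in\arg\max_kz_{kj}$.

**The Minimum-Norm Separator.** Among the apices $a\ge0$ that achieve margin at least $\gamma>0$, we select the coordinatewise least one. It minimizes $\|a\|_H$. A sector receives label $k$ if it lies at distance less than $\gamma$ from a point of class $k$. Sectors that receive no label are deleted, by setting $a_j=+\infty$. We call the result the *minimum-norm separator* of margin $\gamma$.

Its behavior is governed by the following system in $\bar u\in\mathbb R^n_{>0}$:

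$$\frac1{\bar u_x}=\frac1d\sum_jw_{xj}\frac{1-e^{-N_{k(x)j}}}{N_{k(x)j}},\qquad N_{kj}=\sum_{l\ne k}\nu_{lj},\qquad\nu_{lj}=\frac{e^\gamma}d\sum_{y\in X^l}w_{yj}\bar u_y.\tag{5}$$

Let $Y_{kj}$ be the minimum of $1$ and an exponential variable of rate $N_{kj}$, and put

$$Q_{kj}=\mathbb E\big[Y_{kj}(1-e^{-\nu_{kj}Y_{kj}})\big].$$

**Theorem 2** (Test Error)**.** *Assume (A1) and (A2). Fix $K$ and $\varepsilon>0$, and let $0<\gamma\le-\log\lambda-\varepsilon$. Then (5) has a unique solution, and whp the minimum-norm separator of margin $\gamma$ exists. Given the training data, it assigns an independent test point with mean $m\in[-C,C]^d$ and the same noise law to class $k$ with probability*

$$\frac{\sum_je^{m_j}Q_{kj}}{\sum_l\sum_je^{m_j}Q_{lj}}+o_{\mathbb P}(1).$$

The proof is in Appendix B.

**A Flat Learning Curve.** Suppose that $\mu_x$ depends only on the class of $x$. Then (5) involves the class sizes and the margin only through the products $n_ke^\gamma$. Multiplying all class sizes by $t$ multiplies $\lambda$ by $t$. Consequently, at margin $\gamma=-\log\lambda-\varepsilon>0$ and with fixed class proportions, *the asymptotic test error is independent of $n/d$*.

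For example, take two equal classes with $\mu^1=-\mu^2$, where $\mu^1$ equals $\delta/2$ on half of the coordinates and $-\delta/2$ on the others. Let $p=1-q=e^\delta/(1+e^\delta)$. By symmetry, the two rates $\nu_{lj}$ on each coordinate are $sp$ and $sq$ for a single $s$, and (5) forces $s\to\infty$ as $\varepsilon\to0$. The two values of $sQ_{kj}$ then tend to $1/q-q$ and $1/p-p$. The limiting test error tends to

$$\frac{pq\,(1+2pq)}{1-pq}$$

throughout the separable phase.

## 5 The Capacity of Tropical Polynomials

For separability alone, there is an exact formula that needs no probabilistic model. Call $X$ *generic* if the maximum-weight assignment of each square submatrix is unique. In this section, classes may be empty.

**Theorem 3** (Function Counting)**.** *For every generic $X\in\mathbb R^{n\times d}$ and every $K\ge2$, the number of separable labelings $[n]\to[K]$ is*

$$K\sum_{k=0}^{d-1}\binom{n-1}{k}(K-1)^k.$$

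*Equivalently, a uniformly random labeling is separable with probability $\mathbb P\big(\mathrm{Bin}(n-1,1-1/K)\le d-1\big)$.*

*Proof Sketch.* The apices that separate a given labeling form a contractible set, even though their sector labels vary. Separability is therefore detected by an Euler characteristic. Summed over labelings, it depends only on face numbers that are the same for all generic configurations. Appendix C gives the complete proof.

For $K=2$ this is Cover's number, as one expects from the oriented matroids attached to generic tropical configurations [7]. The new content is the case $K\ge3$. The resulting threshold $n/d=K/(K-1)$ agrees with (3) at $\gamma=0$, although the two proofs are independent.

**The Role of the Degree.** A tropical polynomial classifier with monomial set $\mathcal A\subset\mathbb Z^m$ uses the features $\langle\alpha,\cdot\rangle$, $\alpha\in\mathcal A$ [3]. The weights of two different assignments in the feature matrix are different linear forms in the inputs. If the inputs have a joint density, the matrix is thus almost surely generic, and Theorem 3 applies with $d=|\mathcal A|$.

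The number of labelings that can be fitted therefore depends only on the number of monomials. In particular, homogeneous polynomials of degree $s$ in $m$ variables fit random labels up to a sharp threshold at $\frac K{K-1}\binom{s+m-1}{s}$ points, as the number of monomials grows.

## 6 Connection to Classical SVMs

For two balanced random classes, tropical and linear SVMs share the threshold $n=2d$, but their margins arise differently. A linear score averages many coordinates, which leads to Gaussian limits [18]. A tropical score selects an extreme coordinate, so only the upper tail of the noise matters.

Maslov dequantization turns sums into maxima, and relates the two kinds of SVM [3, Section 6]. Theorem 1 says that noise reverses this passage. Indeed, (1) is obtained from the game operator

$$v\mapsto\Big(\min_j\max_{y\in S_x}w_{yj}v_y/w_{xj}\Big)_x$$

of the noiseless data by replacing the maximum with a sum and the minimum with a harmonic sum.

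## 7 Discussion and Future Work

We have reduced the margin, the overlap and the test error of high-dimensional tropical SVMs to deterministic equations. Three questions remain open. The first is the exact value of $\gamma^*$ when $\lambda>1$. The second is the test error of an exact eigenvector of $T$, since Theorem 2 stays a fixed distance below the optimal margin. The third is a margin law for polynomial features, whose entries are dependent.

## A Proof of Theorem 1 (Margin Law)

All estimates are uniform in the indices of points and sectors. Implicit constants may depend on $C$ and $\varepsilon$. A scalar used as an array denotes a constant array, and $c/0=\infty$, $c/\infty=0$. We fix $\theta=\Theta(1)$ and put

$$A=(\log d)^4,\qquad D=(1+\theta)A^4,\qquad\tau=\lfloor L\rfloor.$$

We treat two rules together. The *margin rule* sets $\mathcal S(x)=\{S_x\}$. The *overlap rule* sets $\mathcal S(x)=\{X^1,X^2\}$, and under it $F,\lambda$ stand for $F_{\rm ov},\lambda_{\rm ov}$. By (A1), all these sets have $\Theta(d)$ points. For caps $g,h\in(0,\infty]$, define

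$$U_g(z)_{xi}=\min\Big\{g,\min_{j\ne i}\frac{c_{xj}}{z_{xj}}\Big\},\qquad Z_h(u)_{xj}=\max_{S\in\mathcal S(x)}\min\Big\{h,\min_{y\in S\setminus\{x\}}\frac{c_{yj}}{\theta u_{yj}}\Big\}.\tag{6}$$

We view $u_{xi}$ as a message from point $x$ to sector $i$, and $z_{xj}$ as a message from sector $j$ to point $x$. Under the margin rule, $Z_h(u)_{xj}$ depends on $x$ only through $k=k(x)$, and we also index it by $kj$.

With independent standard exponentials $E,E_S$, the *mean-field* maps are

$$\bar U_g(\bar z)_x=\mathbb E\min\{g,E/R_x\},\qquad R_x=\frac1d\sum_jw_{xj}\bar z_{xj},$$

$$\bar Z_h(\bar u)_{xj}=\mathbb E\min\Big\{h,\max_{S\in\mathcal S(x)}E_S/\nu_{Sj}\Big\},\qquad\nu_{Sj}=\frac\theta d\sum_{y\in S}w_{yj}\bar u_y.$$

We call $R_x$ and $\nu_{Sj}$ the *rates*. All four maps reverse order and increase with their cap. Without caps they are homogeneous of degree $-1$, and

$$\bar U_\infty\bar Z_\infty=\theta F.$$

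A *run* uses caps with $gh=A^4$. It starts from a positive constant array $u\le g$ or $z\le h$, and applies the maps (6) alternately, at most $2\tau+1$ times. Its mean-field run starts from the same constant and uses $\bar U_g,\bar Z_h$.

**Lemma 4.** *The map $F$ has an eigenvector $v$ with all entries $\Theta(1)$. All positive eigenvectors have the same eigenvalue $\lambda$, and $\lambda=\Theta(1)$.*

*Proof.* By monotonicity and homogeneity, the eigenvalue of a positive eigenvector lies between $\min_xF(q)_x/q_x$ and $\max_xF(q)_x/q_x$ for every $q>0$. This gives uniqueness, and $q=\mathbf 1$ gives $\lambda=\Theta(1)$.

Under the overlap rule, the ratios of the entries of $F(v)$ are at most $e^{2C}$. Apply Brouwer's theorem to the normalized vectors with this property.

Under the margin rule, $F(v)_x=\Theta(d^{-1}\sum_{y\in S_x}v_y)$. So $F$ extends continuously to nonnegative vectors and vanishes only at zero. Brouwer's theorem gives a nonnegative eigenvector, which is positive by the same estimate. Normalize it by $\sum_xv_x=d$, so that $v_x=O(1)$. Points of a class with total weight at most $d/2$ have $v_x=\Omega(1)$. At most one class is heavier. There are $\Omega(d)$ points outside it, so its points also have $v_x=\Omega(1)$. □

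Call a pair $xj$ an *edge* if $c_{xj}\le D$. In a run, any term of (6) that comes from a non-edge exceeds the cap, so only edges matter. Since $\log D=o(L)$, assumption (A2) gives a number $\eta=o(1/L)$, with $\eta\ge D/d$, such that

$$\Big|\mathbb P(c_{xj}\le r)-\frac{w_{xj}\,r}d\Big|\le\frac{\eta(r+1)}d\qquad(0\le r\le D).\tag{7}$$

For $rw_{xj}<e^{-L}$, this uses monotonicity in $r$. In particular, each pair is an edge with probability $O(D/d)$.

We compare the graph of edges with a random *tree*. Each node has a type, which is a point or a sector. It draws an independent cost, with the original law, for every index of the other kind, and has a child for each cost at most $D$. Messages start from the initial constant at the prescribed depth and travel to the root according to (6).

**Lemma 5.** *On the tree, each capped minimum $V$ in (6), with mean-field rate $R$, satisfies*

$$\mathbb P(V>r)=\exp\big(-(1+o(1))\,rR+o(1)\big)\tag{8}$$

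*uniformly for $r\ge0$ below the cap. The same holds for a minimum over a subset of the indices, with the partial sum as its rate. Each message has mean $1+o(1)$ times its mean-field value, and exceeds a quarter of that value with probability at least $e^{-1/2}-o(1)$.*

*Proof.* Write $V$ as the capped minimum of $O(d)$ terms $c_\iota/Y_\iota$, where $Y_\iota$ is an incoming message $z$ or $\theta u$. Attaching subtrees to non-edges does not change $V$, so we may take all the $c_\iota$ and $Y_\iota$ independent. Below the cap we have $rY_\iota\le D$, and (7) gives

$$\mathbb P(V>r)=\prod_\iota\big(1-\mathbb P(c_\iota\le rY_\iota)\big)=\exp\Big(-(1+O(\eta))\frac rd\sum_\iota w_\iota\,\mathbb EY_\iota+O(\eta)\Big).\tag{9}$$

The index excluded in (6) changes the exponent by only $O(D/d)$.

Suppose that the incoming means are within a factor $e^{\pm\delta}$ of their mean-field values. By (9), the rate of $V$ is correct up to $e^{\pm(\delta+O(\eta))}$, and its tail carries a further factor $e^{O(\eta)}$. Under the overlap rule, two independent tails combine through $\pi(p,q)=p+q-pq$. This function is monotone on $[0,1]^2$ and satisfies $\pi(\kappa p,\kappa q)\ge\kappa\pi(p,q)$ for $\kappa\le1$, so the factor $e^{O(\eta)}$ is preserved.

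Changing all rates by factors within $e^{\pm\delta'}$ changes a capped mean by a factor within $e^{\pm\delta'}$. Integrating the tail thus shows that the outgoing means are correct up to $e^{\pm(\delta+O(\eta))}$. After $O(L)$ steps, $\delta=O(L\eta)=o(1)$. This proves (8) and the claim about means.

Finally, a mean-field value is at most the cap and at most $2/R$, where $R$ is its smallest rate. Apply (8) at a quarter of this value. □

We now reveal the true costs one at a time, while maintaining a set of *marked* vertices. Every revealed pair will have a marked endpoint, and every revealed edge will have two. A marked vertex is *fresh* if all its revealed pairs lead to marked vertices and at most one of them is an edge. If there is such an edge, its other endpoint is the *parent*.

**Lemma 6.** *Suppose that at most $d^{1/4}$ vertices are marked and that $p$ is fresh. For any depth up to $2\tau+1$, one can explore from $p$ and generate a tree rooted at $p$, independent of the past, with these properties:*

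1. *With conditional probability $1-o(1)$, the tree coincides with the neighborhood of $p$ away from its parent. The messages traveling to $p$ and on to its parent then equal their tree values.*
2. *At most $d^{1/5}$ new vertices are marked, and at most one previously fresh vertex other than $p$ ceases to be fresh.*

*Proof.* Proceed breadth first. At each vertex, go through the indices of the other kind one by one. Use the true cost if it is unrevealed, and an independent copy otherwise. If this cost is at most $D$ and the index is unmarked, mark it and make it a child. If the cost is at most $D$ and the index is marked, abort. Abort also upon creating $\lfloor d^{1/5}\rfloor$ children in total. After an abort, complete the tree by independent draws. The tree has the required law, and property 2 holds.

The expected size of the tree is $(O(D))^{2\tau+2}=d^{o(1)}$, so the size limit is reached with probability $o(1)$. At most $O(d^{1/5}d^{1/4})$ draws involve a marked index, and each causes an abort with probability $O(D/d)$. Hence an abort has probability $o(1)$. Without an abort, the neighbors of every processed vertex are exactly its parent and its children. This proves property 1. □

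The next lemma passes from typical messages to all messages.

**Lemma 7.** *Whp, at every step of a run, we have entrywise*

$$U_\infty(z)\le A/\min\bar z\qquad\text{and}\qquad Z_\infty(u)\le A/\min\bar u,$$

*where $\bar z,\bar u$ are the mean-field arrays at that step.*

*Proof.* Fix a step and a point $x$, and let $\ell=\lceil\log^2d\rceil$. Reveal the costs at $x$, and mark $x$ and its neighbors. By (7) and Chernoff bounds, with probability $1-d^{-\omega(1)}$ there are at most $d^{1/5}$ neighbors, and at least $2\ell$ of them have $c_{xj}\le\log^3d$. These candidates are fresh, with parent $x$.

Apply Lemma 6 to fresh candidates, one after another. By property 2 we can do this $\ell$ times while marking fewer than $d^{1/4}$ vertices. By Lemmas 5 and 6, each attempt certifies $z_{xj}\ge\bar z_{xj}/4$ with conditional probability at least $1/2$. So at least two attempts succeed, with probability $1-d^{-\omega(1)}$. For every $i$, one of the successful candidates differs from $i$. Hence

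$$U_\infty(z)_{xi}\le4\log^3d/\min\bar z.$$

For the second bound, fix a sector $j$ and one of the at most $n$ sets $S$, and take the candidates in $S$. Two successes give

$$\min_{y\in S\setminus\{x\}}\frac{c_{yj}}{\theta u_{yj}}\le\frac{4\log^3d}{\theta\min\bar u}\qquad\text{for every }x.$$

A union bound over the polynomially many choices completes the proof. □

**Lemma 8.** *Under either rule, the following hold whp, with strict inequality in every entry.*

*(a) If $\theta\lambda\le e^{-\varepsilon}$, then $(U_\infty Z_1)^\tau(A^2)<A^2$.*

*(b) If $\theta\lambda\ge e^{\varepsilon}$, then $(Z_\infty U_1)^\tau(A^2)<A^2$.*

*In both cases, replacing the cap $\infty$ by $A^4$ leaves the first $\tau$ iterates unchanged.*

*Proof.* Let $v$ be given by Lemma 4 and put $v'=\bar Z_\infty(v)$. Then $\bar U_\infty(v')=\theta\lambda v$. The entries of $v'$ and the rates at $v$ and $v'$ are all $\Theta(1)$. We have $\bar Z_1(\beta v)=\bar Z_\beta(v)/\beta$, and likewise for $\bar U$. So there is a constant $\beta_0$ such that, for all $\beta\ge\beta_0$,

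$$\bar Z_1(\beta v)\ge e^{-\varepsilon/2}v'/\beta,\qquad\bar U_1(\beta v')\ge e^{-\varepsilon/2}\theta\lambda v/\beta.\tag{10}$$

For (a), consider the run from $u=A^2$ with $h=1$ and $g=A^4$. Suppose that $\bar u\le\beta v$ with $\beta\ge\beta_0$. Then the next $\bar z$ is at least $e^{-\varepsilon/2}v'/\beta$, and the next $\bar u$ is at most

$$e^{\varepsilon/2}\beta\theta\lambda v\le e^{-\varepsilon/2}\beta v.\tag{11}$$

In round $t$ we therefore have $\min\bar z=\Omega(1/\beta_t)$, where $\beta_t=\max\{\beta_0,O(A^2)e^{-\varepsilon t/2}\}$. Lemma 7 gives $U_\infty(z)=O(A\beta_t)$. This is always $O(A^3)$, so the cap $A^4$ is never reached. In round $\tau$ it is $O(A)<A^2$, because $\log A=o(\tau)$.

For (b), run from $z=A^2$ with $g=1$ and $h=A^4$. If $\bar z\le\beta v'$ with $\beta\ge\beta_0$, then (10) shows that the next $\bar u$ is at least $e^{\varepsilon/2}v/\beta$. The next $\bar z$ is then at most $e^{-\varepsilon/2}\beta v'$. Conclude in the same way, using the second bound of Lemma 7. □

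It remains to translate between messages and classifiers.

**Lemma 9.** *Under the margin rule:*

*(i) If $(a,\sigma)$ has margin at least $\log\theta$, then $z_{kj}=e^{-a_j}\mathbf 1\{\sigma(j)=k\}$ satisfies $z\le Z_\infty U_\infty(z)$.*

*(ii) Let $\theta>1$, and let $(z_{kj})$ have finite positive entries with $z\le Z_\infty U_\infty(z)$. Then $a_j=-\log\max_kz_{kj}$ and any $\sigma(j)\in\arg\max_kz_{kj}$ give margin at least $\log\theta$.*

*Proof.* Put $u=U_\infty(z)$.

(i) Let $\sigma(j)=k$ and $y\in X^l$ with $l\ne k$. The margin condition gives a sector $i$ with label $l$ such that $z_{li}/c_{yi}\ge\theta z_{kj}/c_{yj}$. Since $i\ne j$, we have $u_{yj}\le c_{yi}/z_{li}$. Hence $z_{kj}\le c_{yj}/(\theta u_{yj})$.

(ii) Let $x\in X^k$, and let $i$ attain $m_x=\max_iz_{ki}/c_{xi}$. Then $u_{xj}\ge1/m_x$ for every $j$. Hence $z_{lj}/c_{xj}\le m_x/\theta$ for all $j$ and all $l\ne k$. Taking $j=i$ shows that $\sigma(i)=k$, and the margin condition at $x$ follows. □

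*Proof of Theorem 1.* **Upper bound on the margin.** Take $\theta=e^\varepsilon/\lambda$, and suppose that some classifier has margin at least $\log\theta$. Rescale the array of Lemma 9(i) so that its largest entry is $A^2$. Then $z\le Z_\infty U_\infty(z)\le Z_\infty U_1(z)$. Iterating gives $z\le(Z_\infty U_1)^\tau(A^2)$, which contradicts Lemma 8(b). Moving each point by at most $\delta$ changes every margin by at most $\delta$, so part (2) follows.

**Lower bound on the margin.** Let $\theta=e^\gamma$ with $0<\gamma\le-\log\lambda-\varepsilon$, and put $H=U_\infty Z_1$. Following a standard device for monotone maps (see [13]), set

$$u^\circ=\min_{0\le t\le\tau}H^t(A^2).$$

By Lemma 8(a), the term $t=0$ is redundant, so $H(u^\circ)\le u^\circ$. The positive array $z^\circ=Z_1(u^\circ)$ then satisfies

$$z^\circ\le Z_1(H(u^\circ))=Z_1U_\infty(z^\circ).\tag{12}$$

Lemma 9(ii) gives a classifier of margin at least $\gamma$, and it is the output of Algorithm 1. Since $\varepsilon$ is arbitrary and $\rho(T)=-\max(\gamma^*,0)$, the two bounds prove part (1).

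**Upper bound on the overlap.** Use the overlap rule with $\theta=e^{-r}$, where $r>0$. For an apex $a$, put $u^a_{yj}=\min_{i\ne j}c_{yi}e^{a_i}$. A point $y$ has depth at least $r$ in sector $j$ exactly when

$$c_{yj}/(\theta u^a_{yj})\le e^{-a_j}.\tag{13}$$

Call such a pair *deep*. Each point belongs to at most one deep pair.

Let $r=\max(0,\log\lambda_{\rm ov})+\varepsilon$, and suppose that every sector of $a$ has a deep point from each class. Let $u$ equal $u^a$ on deep pairs and zero elsewhere. If $yj$ is deep and $i\ne j$, the deep points of sector $i$ differ from $y$, so $Z_\infty(u)_{yi}\le e^{-a_i}$. Hence $u\le U_\infty Z_\infty(u)$. Rescale $u$ so that its largest entry is $A^2$. Since $U_\infty Z_\infty\le U_\infty Z_1$, iteration contradicts Lemma 8(a). Thus $r^*\le r$.

**Lower bound on the overlap.** Suppose that $r=\log\lambda_{\rm ov}-\varepsilon$ is positive, and take $\theta=e^{-r}$. By Lemma 8(b), the positive array $z=\min_{0\le t\le\tau}(Z_\infty U_1)^t(A^2)$ satisfies

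$$Z_\infty U_\infty(z)\le Z_\infty U_1(z)\le z.$$

Define $a$ by $e^{-a_j}=\min_xz_{xj}$. Then $u^a\ge U_\infty(z)$. For either class $k$ and all $x,j$, it follows that

$$\min_{y\in X^k}\frac{c_{yj}}{\theta u^a_{yj}}\le Z_\infty(u^a)_{xj}\le z_{xj}.$$

Minimizing over $x$ gives (13) for a point of each class in each sector. Thus $r^*\ge r$, which completes part (3). □

## B Proof of Theorem 2 (Test Error)

We use the margin rule with $\theta=e^\gamma$. Implicit constants may now depend on $K$.

**Identifying the separator.** By Tarski's theorem, $Z_1U_\infty$ has a greatest fixed point $z^*\le1$, which dominates every $z$ with $z\le Z_1U_\infty(z)$. By (12), whp $z^*\ge z^\circ>0$. Put $z_j=\max_kz^*_{kj}$. Lemma 9(ii) shows that the apex $a_j=-\log z_j\ge0$ achieves margin $\gamma$. Lemma 9(i) shows that it is the least such apex.

Put $u^*=U_\infty(z^*)$ and

$$\zeta_{lj}=\min\Big\{1,\min_{y\in X^l}\frac{c_{yj}}{\theta u^*_{yj}}\Big\},\qquad\text{so that}\qquad z^*_{kj}=\min_{l\ne k}\zeta_{lj}.$$

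A point $y\in X^k$ is at distance less than $\gamma$ from sector $j$ exactly when $m_y<\theta z_j/c_{yj}$, with $m_y$ as in Lemma 9(ii). We have $m_y=\max\{1/u^*_{yj},\,z^*_{kj}/c_{yj}\}$ and $\theta>1$, so this condition is equivalent to $c_{yj}/(\theta u^*_{yj})<z_j$.

Thus sector $j$ has label $k$ exactly when $\zeta_{kj}<z_j$, that is, when $k$ is the unique maximizer of $z^*_{kj}$. Let $W_{kj}$ equal $z_j$ in this case and zero otherwise.

**The mean-field fixed point.** System (5) reads $\bar u=\bar H(\bar u)$, where $\bar H=\bar U_\infty\bar Z_1$. By (11), for every sufficiently large $\beta_0$, the map $\bar H$ preserves the box

$$e^{-C}/2\le\bar u\le\beta_0v.$$

The logarithm of $(1-e^{-N})/N$ has derivative $-1+N/(e^N-1)$ with respect to $\log N$, and the rates $N_{kj}$ are $\Theta(1)$ on the box. So $\bar H$ contracts the distance $\|\log\bar u-\log\bar u'\|_\infty$ there by a constant factor less than one. Every positive fixed point lies in such a box. This proves that (5) has a unique solution. From now on, $\nu$ and $N$ refer to that solution.

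**Two runs enclose $z^*$.** With $g=A^4$, put

$$z^+=(Z_1U_g)^\tau(1),\qquad z^-=Z_1(U_gZ_1)^\tau(A^2).$$

Monotonicity gives $z^*\le z^+$. Also, $u^*$ is fixed by $H$, and whp $u^*\le H(u^\circ)\le A^2$. By the last assertion of Lemma 8, $z^-\le z^*$ whp.

By (11), both mean-field runs enter the box within $O(\log\log d)$ rounds and stay there. On the box, the cap $g$ changes $\bar H$ by a factor $1-o(1)$. By contraction, both runs end within a factor $1+o(1)$ of the solution of (5). Lemmas 5 and 6 then give

$$\mathbb Ez^\pm_{kj}=\mathbb EY_{kj}+o(1),\qquad\mathbb P(z^\pm_{kj}=1)=e^{-N_{kj}}+o(1).$$

Consequently

$$\mathbb E(z^+_{kj}-z^*_{kj})=o(1),\qquad\mathbb P(z^*_{kj}<z^+_{kj}=1)=o(1).\tag{14}$$

**Concentration.** Fix two sectors $j\ne j'$, mark both, and apply Lemma 6 to each in turn. Unless the first exploration aborts, the second root is still fresh. By (8), we can couple the $2K$ class minima of the upper run at these sectors with independent variables $\hat\zeta_{lj},\hat\zeta_{lj'}$, each the minimum of $1$ and an exponential of rate $\nu_{lj}$ or $\nu_{lj'}$. Under the quantile coupling, the errors are $o_{\mathbb P}(1)$, and whp coupled variables equal $1$ simultaneously.

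Define $\hat z$ and $\hat W$ from $\hat\zeta$ as above, so that $\mathbb E\hat W_{kj}=Q_{kj}$. By (14), $z^*_{kj}-\hat z_{kj}=o_{\mathbb P}(1)$. To compare $W$ with $\hat W$, we must control ties.

- If all $\hat\zeta_{lj}$ equal $1$, then by (14) all $z^*_{kj}$ equal $1$, outside an event of probability $o(1)$. Then $W_{kj}=\hat W_{kj}=0$.
- The probability that some $\hat\zeta_{lj}$ is less than $1$ and the two smallest differ by less than $\delta$ is $O(\delta)$, since the rates are bounded.

Hence $W_{kj}-\hat W_{kj}=o_{\mathbb P}(1)$, and likewise at $j'$. These variables are bounded, so $\mathbb EW_{kj}=Q_{kj}+o(1)$ and $\operatorname{Cov}(W_{kj},W_{kj'})=o(1)$. Chebyshev's inequality gives

$$R_k:=\frac1d\sum_je^{m_j}W_{kj}=\frac1d\sum_je^{m_j}Q_{kj}+o_{\mathbb P}(1).$$

Moreover, $\sum_lQ_{lj}\ge\mathbb E[Y_{1j}\mathbf 1\{Y_{1j}<1\}]=\Omega(1)$. So $\sum_lR_l=\Theta(1)$ whp.

**The test point.** Let $c_{0j}$ be its costs. It is assigned to the class that minimizes $V_k=\min_jc_{0j}/W_{kj}$. Given the training data, the $V_k$ are independent, because they involve disjoint sets of sectors. The computation (9) gives

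$$\mathbb P(V_k>r)=e^{-rR_k}+o(1)\qquad\text{uniformly for }0\le r\le D.$$

Class $k$ is therefore chosen with probability $R_k/\sum_lR_l+o(1)$, as claimed. □

## C Proof of Theorem 3 (Function Counting)

For $a\in\mathbb R^d/\mathbb R\mathbf 1$, let $G(a)$ be the bipartite graph that joins each point to the sectors containing it. We use three results of Develin and Sturmfels [10, Corollary 12, Theorem 15, Proposition 17, Corollary 25]:

- The sets on which $G(a)$ is constant are the relatively open cells of a polyhedral decomposition. The dimension of a cell is the number of components of $G(a)$ minus one.
- A cell is bounded exactly when no sector is isolated in $G(a)$.
- For a generic $n\times m$ matrix, the number of bounded cells of dimension $e$ is

$$f_e(n,m)=\frac{(n+m-e-2)!}{(n-e-1)!\,(m-e-1)!\,e!}=\binom{n-1}e\binom{n+m-e-2}{m-e-1}.$$

**The separating apices.** For a labeling $\kappa$, let $V_\kappa$ be the set of apices for which no sector contains two points with different labels. Equivalently, $\kappa$ is constant on each component of $G(a)$. This set is open and is a union of cells. It is nonempty exactly when $\kappa$ is separable.

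Let $a,a'\in\mathbb R^d$ represent elements of $V_\kappa$, and put $a''=\min(a,a')$. If $a''_i=a_i$, then sector $i$ of $a''$ is contained in sector $i$ of $a$. Otherwise it is contained in sector $i$ of $a'$. Hence $a''\in V_\kappa$.

It follows that a nonempty $V_\kappa$ is contractible. Indeed, fix $a'\in V_\kappa$ and move each $a$ along $\min(a,a'+t\mathbf 1)$, with $t$ decreasing linearly from $\max(a-a')$ to $\min(a-a')$.

By Poincaré duality, a contractible open subset of $\mathbb R^{d-1}$ has compactly supported Euler characteristic $(-1)^{d-1}$. Additivity over cells gives

$$\mathbf 1\{\kappa\text{ is separable}\}=\sum_{\text{cells }P\subset V_\kappa}(-1)^{\operatorname{codim}P}.\tag{15}$$

**Summing over labelings.** Consider the cells whose non-isolated sectors form a given set $J$ of size $m$, and whose graph has $e+1$ components containing points. They correspond bijectively to the bounded $e$-dimensional cells of the submatrix with columns $J$: restrict $a$ to $J$, or conversely extend it by large coordinates. Each has codimension $m-1-e$ and lies in $V_\kappa$ for exactly $K^{e+1}$ labelings.

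Summing (15) over $\kappa$, the number of separable labelings is

$$\mathcal N=\sum_{m=1}^d\binom dm\sum_{e<m}(-1)^{m-1-e}K^{e+1}f_e(n,m).$$

Put $r=m-1-e$ and use $(-1)^r\binom{n+r-1}r=\binom{-n}r$. Vandermonde's identity gives

$$\mathcal N=K\sum_e\binom{n-1}eK^e\sum_{r\ge0}\binom d{d-1-e-r}\binom{-n}r=K\sum_e\binom{n-1}eK^e\binom{d-n}{d-1-e}.$$

The last sum is the coefficient of $t^{d-1}$ in $(1+Kt)^{n-1}(1+t)^{d-n}$. Writing $1+Kt=(1+t)+(K-1)t$ turns this series into

$$\sum_k\binom{n-1}k(K-1)^k\,t^k(1+t)^{d-1-k}.$$

The coefficient of $t^{d-1}$ in $t^k(1+t)^{d-1-k}$ is $1$ for $k\le d-1$ and $0$ otherwise. Therefore

$$\mathcal N=K\sum_{k=0}^{d-1}\binom{n-1}k(K-1)^k.$$

Dividing by $K^n$ gives the stated binomial probability. □
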